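# All-or-Nothing Generalized Assignment on Nearly Identical Bins: A Tight Approximation Ratio under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *all-or-nothing generalized assignment problem* (AGAP), groups of items are packed in $m$ bins. The items of a group must go to distinct bins, and a group yields its utility only if it is packed entirely. Adany et al. gave a constant-factor approximation for identical bins and groups of at most $m/2$ items. We determine how far this guarantee extends to bins whose capacities differ by a bounded factor.

Fix $R>1$ and $0<\alpha<1$. Suppose that the capacities lie in $[1,R]$ and that each group has at most $\alpha m$ items. We give a randomized polynomial-time $O(\sqrt{\log m/\log\log m})$-approximation algorithm. We also show that, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has ratio $o(\sqrt{\log m/\log\log m})$. Under this hypothesis, then, an arbitrarily small constant spread in the capacities rules out every constant ratio.

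The lower bound holds already when all groups have equal profit and no two items fit in one bin. For such instances we give a randomized quasi-polynomial time approximation scheme.

## 1 Introduction

A broadcaster that sells an advertising campaign is paid only if every spot of the campaign is aired, and it must air these spots in different commercial breaks. Adany et al. [1] modeled the choice of campaigns as a packing problem, and found a constant-factor approximation for breaks of one common length. They also proved strong hardness for breaks of arbitrary lengths. In their hard instances, however, the longest break is exponentially longer than the shortest. This leaves open the natural case of breaks whose lengths are different but comparable.

Write $[k]=\{1,\dots,k\}$. An instance of AGAP has $m$ bins with capacities $c_1\ge\dots\ge c_m$, and $n$ disjoint groups of items. Item $\ell$ has size $s_\ell>0$, and utility $a_{\ell j}\ge0$ in bin $j$. A solution selects some groups and packs all their items, respecting the capacities and placing at most one item of each group in any bin. The objective is the total utility of the packed items. In the special case of *group packing*, each group has a profit that does not depend on where it is packed.

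We denote by $s(G)$ the total size of group $G$, and by $k_{\max}$ the largest number of items in a group. The *capacity ratio* is $c_1/c_m$. An instance is *exclusive* if every item is larger than $c_1/2$, so that no two items share a bin.

Exclusive group packing is also a scheduling problem. View the bins as time slots, and each item as a unit job whose deadline is the last bin in which it fits. A group is then an order that pays only if all its jobs are on time.

### 1.1 Our Results

Table 1 compares our bounds with those of [1]. A randomized algorithm has ratio $\rho$ if its expected utility is at least $OPT/\rho$. ETH and Gap-ETH always refer to the randomized versions. Logarithms are to base 2.

| Instances | Algorithm | Lower bound for polynomial time |
|---|---|---|
| Identical bins, $k_{\max}\le m/2$ | $19+\varepsilon$ [1] | $e/(e-1)$, unless P = NP [1] |
| Capacity ratio at most $R$, $k_{\max}\le\alpha m$ | $O(\sqrt{\log m/\log\log m})$ | no $o(\sqrt{\log m/\log\log m})$, under Gap-ETH |
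| Exclusive group packing | $1+\varepsilon$ in quasi-polynomial time | as in the previous row |

*Table 1: Here $R>1$ and $0<\alpha<1$ are constants. The last two rows are new, and their algorithms are randomized.*

Our main result is the second row. In Section 2 we prove the lower bound for capacities in $[1,1+\varepsilon]$ and groups of at most $m^\varepsilon$ items. Under ETH alone, it holds up to a factor of $(\log\log m)^{O(1)}$. In Section 3 we give the matching algorithm, for arbitrary sizes and bin-dependent utilities.

With unequal bins, one might hope to recover a constant ratio by measuring a group against the bins that it can use. Call a group *$B$-sparse* if, for every $x$, its number of items of size at least $x$ is at most $1/B$ times the number of bins of capacity at least $x$. For identical bins and items that fit in them, $2$-sparsity is exactly the assumption of [1]. We show that this does not help. For every fixed $B$, Gap-ETH excludes the ratio $o((\log m/\log\log m)^{1/(B+1)})$ for $B$-sparse groups.

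In Section 4 we give the approximation scheme for exclusive group packing, which includes all our hard instances. This problem therefore has a quasi-polynomial time approximation scheme but, under ETH, no constant-factor approximation in polynomial time.

**Technical Contribution** Slightly different capacities impose one constraint for each prefix of the bins. We use these constraints to test whether two groups carry the same string of $O(\log m)$ bits. A test must be insensitive to unused earlier bins, and this costs a polylogarithmic factor in the number of bins. There is thus room for $D=\Theta(\log m/\log\log m)$ tests, enough to compare all pairs among $\sqrt D$ groups.

The algorithm reverses this count. Keep each group of an optimal solution with probability about $1/\sqrt D$. With constant probability, none of the $D$ scales then retains both of its two leading groups. We show that in this event the space needed by the surviving groups can be described in $O(\log m)$ bits. The algorithm enumerates these descriptions and solves a linear program for each.

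### 1.2 Related Work

The closest work is [1]. Its hardness result for unequal bins (Theorem A.5) uses a capacity ratio of at least $(3n)^{m-1}$. We know of no published super-constant lower bound for bounded capacity ratio. We borrow from [1] the division into a maximization phase and a filling phase, the use of an LP over assignments of single groups, and the greedy repacking of small items.

Chen and Zhang [6] studied packing groups in identical knapsacks when items of a group may share a bin. Kulik et al. [12] gave a $6$-approximation for that setting with bin-dependent utilities, when each group has total size at most half the total capacity.

Our reduction starts from the consistency graph of Feige et al. [10], built on large sets of clauses as in Chalermsook et al. [3]. Doron-Arad, Kulik and Manurangsi [8] proved $\sqrt d$-hardness of $d$-dimensional knapsack under Gap-ETH. They test the agreement of two choices by complementary loads in two dimensions. We use the same idea, but must realize it with nested constraints and unary loads. The exponent $1/(B+1)$ parallels the bound of Chekuri and Khanna [4] for packing integer programs.

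Enumerating descriptions of logarithmic length is a technique of [5], also used in [1]. A conditional separation between polynomial and quasi-polynomial approximability was recently reported for directed Steiner tree [2].

## 2 Hardness Results for Nearly Identical Bins

Gap-ETH (see [3]) gives constants $\eta,\delta>0$ with the following property. No randomized $O(2^{\delta N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates more than $\eta N$ clauses. By the sparsification lemma [11], ETH excludes deciding satisfiability of such formulas in time $2^{o(N)}$.

**Theorem 2.1** *Fix an integer $B\ge1$ and a rational $\varepsilon\in(0,1)$. Consider exclusive group packing with capacities in $[1,1+\varepsilon]$, where every group has profit 1, is $B$-sparse, and has at most $m^\varepsilon$ items.*

*(i) Under Gap-ETH, no polynomial-time algorithm has ratio $o\big((\log m/\log\log m)^{1/(B+1)}\big)$.*

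*(ii) Under ETH, for some constant $b$, no polynomial-time algorithm has ratio $(\log m)^{1/(B+1)}/(\log\log m)^b$.*

The proof needs two lemmas. Throughout, $N$ is sufficiently large.

**Lemma 2.2** *Given positive integers $a,t\le\sqrt N$, we can construct in polynomial time sets $C_1,\dots,C_t\subseteq[N]$, each of size at most $8N/a$, such that any $g$ of them cover all but at most $4aN/g$ elements.*

**Proof:** Take a prime $q\in[\sqrt N,2\sqrt N]$ and identify $[N]$ with a subset of $\mathbb Z_q^2$. Let $C_i$ consist of the elements $(x,y)$ with $(x+iy)\bmod q<\lceil q/a\rceil$. For a uniform point of $\mathbb Z_q^2$, these $t$ conditions are pairwise independent, and each has probability in $[1/a,2/a]$. By Chebyshev's inequality, any $g$ of them all fail with probability at most $a/g$. Both bounds follow from $q^2\le4N$. ∎

**The construction** Let $\varphi$ be a 3-CNF formula with $N$ clauses. Let $t\ge B+1$, and take sets of clauses $C_1,\dots,C_t$ from Lemma 2.2. For every $i\in[t]$, and every assignment $\sigma$ to the variables of $C_i$ that satisfies $C_i$, create a group $(i,\sigma)$ of profit 1. We call $i$ its *color*.

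The bins form a sequence of *blocks*. The bins of a block have equal capacity, and the capacities of successive blocks decrease strictly, in equal steps, within $(1,1+\varepsilon]$. An item *for* a block has size equal to the capacity of that block. It fits only in that block or an earlier one, and the instance is exclusive.

A *test* consists of two colors $i<i'$ and a set of $B-1$ further colors. These $B+1$ colors are its *participants*. There are at most $t^{B+1}$ tests. Put $K=B(6N+1)$ and process the tests in turn. If $p$ bins have been created so far, set $h=p+1$ and append the following blocks.

1. A *head* block of $(B+1)Kh$ bins. Every group whose color participates receives $Kh$ items for it.
2. For each variable common to $C_i$ and $C_{i'}$, four blocks of $h$ bins, numbered 1 to 4.
   - A group of color $i$ receives $h$ items for each of blocks 1 and 4 if it sets the variable to false. Otherwise it receives $h$ items for each of blocks 2 and 3.
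   - For groups of color $i'$, the roles of true and false are exchanged.

There are at most $3N$ variables, so a test multiplies $p+1$ by at most $1+(B+1)K+12N\le N^2$. Hence fewer than $N^{2t^{B+1}}$ bins are created. No group has more items for a block than the block has bins.

**Lemma 2.3** *The instance has the following properties.*

*(a) Every group is $B$-sparse.*

*(b) If $\varphi$ is satisfiable, then $t$ groups can be packed.*

*(c) A solution contains at most $B+1$ groups of each color.*

*(d) If a solution contains at least $B+1$ colors, then any two of its groups of different colors agree on their common variables.*

**Proof:** (a) It suffices to check values $x$ that are sizes of items in the group. Such an $x$ is the capacity of a block in a test in which the group participates. With $p,h$ as in that test, the number of items of size at least $x$ is at most
$$p+Kh+6Nh\le (K+K/B)h=(B+1)Kh/B .$$
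The head block alone has $(B+1)Kh$ bins of capacity at least $x$.

(b) Restrict a satisfying assignment to each $C_i$. The resulting $t$ groups fill every block exactly.

(c) Consider a test in which the color participates. Any $B+2$ groups of this color have $(B+2)Kh>p+(B+1)Kh$ items for its head block. This exceeds the number of bins in which these items fit.

(d) Suppose that two groups of colors $i<i'$ disagree. Take groups of $B-1$ further colors from the solution, and consider the test they define together with $i,i'$. Our $B+1$ groups have exactly as many items for the head block as it has bins. They also have exactly $4h$ items for each quadruple of blocks.

In the quadruple of a disputed variable, both groups have items for blocks 1 and 4, or both have items for blocks 2 and 3. Stop after block 1 in the former case, and after block 3 in the latter. Up to that point, the items for this test outnumber its bins by $h$. Only $p<h$ earlier bins exist, a contradiction. ∎

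**Proof of Theorem 2.1:** For an integer $a\le(\log N)^{O(1)}$ to be chosen, set
$$m=2^{\lceil N/a\rceil},\qquad t=\Big\lfloor\Big(\frac{\varepsilon\log m}{2\log N}\Big)^{1/(B+1)}\Big\rfloor,\qquad g=\max\{B+1,\lceil4a/\eta\rceil\}.$$
The construction creates fewer than $m^\varepsilon$ bins, so every group has at most $m^\varepsilon$ items. Add bins of capacity 1, in which no item fits, until there are $m$ bins. There are at most $t2^{24N/a}$ groups, so the instance is built in time $m^{O(1)}$, with an exponent independent of $a$. Note that $\log\log m=\Theta(\log N)$.

If $\varphi$ is satisfiable, then $OPT\ge t$. Conversely, a solution with at least $(B+1)g$ groups contains $g$ colors. Taking one group of each color, Lemmas 2.2 and 2.3(d) give an assignment that violates at most $\eta N$ clauses.

Suppose that an algorithm has ratio at most $t/(2(B+1)g)$. Its output never has more than $(B+1)t$ groups. So, for satisfiable $\varphi$, it returns at least $(B+1)g$ groups with probability at least $1/t$. Running it $O(t)$ times solves the gap problem in time $m^c$, for a constant $c$ independent of $a$.

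For (i), take a constant $a>2c/\delta$. Then $t/g=\Theta((\log m/\log\log m)^{1/(B+1)})$ and $m^c=O(2^{\delta N})$.

For (ii), we use Dinur's theorem [7]. It transforms, in polynomial time, a 3-CNF formula with $N_0$ clauses into an instance of the gap problem, for some constant $\eta>0$, with $N=O(N_0\log^{b_0}N_0)$ clauses. By repeating all clauses we may assume $N\ge N_0$. Take $a=\lceil\log^{b_0+1}N\rceil$. Then $m^c=2^{o(N_0)}$, and the claim follows with $b=b_0+2$. ∎

## 3 Approximation Algorithm for Bounded Capacity Ratio

Fix $R\ge1$ and $\alpha<1$. In this section $c_m=1$, $c_1\le R$ and $k_{\max}\le\alpha m$. Let
$$Q=2\lceil(\log m)^{1/30}\rceil,\qquad D=\lceil\log m/\log Q\rceil=\Theta(\log m/\log\log m).$$
Then $Q^{12}=o(\sqrt D)$, $D2^{-Q}=o(1)$ and $\log D=O(\log Q)$.

We assume that $m$ is sufficiently large in terms of $R$ and $\alpha$. For bounded $m$, one can use the randomized PTAS of [1, Theorem 3.2], which allows arbitrary capacities.

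We use the following Chernoff bound [9]. If $X$ is a sum of independent variables with values in $[0,u]$, then
$$\Pr[X\ge y]\le2^{-y/u}\quad\text{for } y\ge6\,\mathbb E[X]. \tag{1}$$

The algorithm has two phases.

**Maximization Phase** The algorithm enumerates polynomially many *templates*, which reserve bins for groups that are not yet specified. It solves an LP for each template.

**Filling Phase** The algorithm rounds the best LP solution and repairs the result, losing a constant factor.

### 3.1 Maximization phase

#### 3.1.1 Templates and plans

An item is *tiny* if its size is at most $1/2$. When placed in bin $j$, it is *large* if its size exceeds $c_j/2$, and *medium* if it is neither tiny nor large. Let $\beta(j)$ be the last bin $j'$ with $\lfloor\log c_{j'}\rfloor=\lfloor\log c_j\rfloor$. An item that is medium in bin $j$ fits in every bin of $[\beta(j)]$.

**Definition 3.1** *A template partitions $[m]$ into consecutive intervals $E_0,\dots,E_z$, called segments, where $z\le D$. It also gives some of the bins an owner from the set $[QD]$ of slots. Each segment is declared open, private or contested, subject to the following.*

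- *In an open segment no bin is owned. In a private segment all bins have the same owner.*
- *For $r<z$, the segment $E_r$ has at least $Q^{r+3}$ bins. If it is contested, at least $Q^{r+3}$ of them are unowned.*

We will assign items to bins and label them *fixed* or *loose*. A loose large item in bin $j$ is *charged* to the segment containing $j$. A loose medium item in bin $j$ is charged to the segment containing $\beta(j)$. In both cases, an item that fits in its bin and is charged to $E_r$ fits in every bin of $E_{r-1}$.

**Definition 3.2** *Given a template, a plan consists of a group $G$ with $s(G)\le m/Q^4$, a slot $i\in\{0\}\cup[QD]$, and, for each item of $G$, a label and a bin in which it fits. We require the following.*

*(P1) Fixed items lie in bins owned by $i$. A private segment $E_r$ with $r<z$ receives at most $|E_r|-Q^{r+3}/2$ fixed items.*

*(P2) Each bin receives at most one fixed item, and at most one loose item of each kind (tiny, medium, large).*

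*(P3) No item is charged to $E_0$, and at most $2Q^r$ items are charged to $E_r$ for $r\ge1$.*

Slot 0 owns no bins. An item *counts* if it is fixed in a private segment or loose in an open segment.

For a plan $P$, let $v(P)$ be the utility of the items that count, and $s(P)$ the size of its group. Let $s_j(P)$ be the total size that it sends to bin $j$, and $h_r(P)$ the number of items that it charges to $E_r$. The LP of the template is

$$
\begin{array}{llll}
\max & \sum_P v(P)x_P\\
\text{s.t.} & \sum_{P\text{ with group }G}x_P\le1 & \forall\, G\\
& \sum_{P\text{ with slot }i}x_P\le1 & \forall\, i\in[QD]\\
& \sum_P s_j(P)x_P\le c_j & \forall\, j\text{ in an open segment}\\
& \sum_P h_r(P)x_P\le2Q^{r+1} & \forall\, r\in[z]\\
& \sum_P s(P)x_P\le m/Q^4,\qquad x\ge0 .
\end{array}
$$

**Lemma 3.1** *The LP of a template can be solved in polynomial time.*

**Proof:** The LP has polynomially many rows, so by the ellipsoid method it suffices to separate its dual. For given $G$ and $i$, this asks for a plan of maximum weight, where each item contributes a weight that depends on its bin and label.

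This is a minimum-cost flow problem. Each item sends one unit to a node $(j,\text{mode})$ of capacity 1 that it is allowed to use. The mode is "fixed" or one of the three loose kinds. Each such node is subject to at most one of the counting bounds in (P1) and (P3). It forwards its flow to the sink through a node enforcing that bound, if there is one. Integral flows correspond to plans. ∎

#### 3.1.2 A polynomial family of templates

**Lemma 3.2** *We can construct in polynomial time a family of templates such that one of the following holds. (i) Some single group can be packed with utility at least $OPT/(14\sqrt D)$. (ii) The LP of some template in the family has value at least $OPT/(80\sqrt D)$.*

The proof occupies the rest of this subsection. Fix an optimal packing. All groups mentioned below belong to it, and all positions and kinds of items refer to it. Each bin holds at most one large item.

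Let $F_G(t)$ be the number of large items of $G$ in the bins $[t]$. For each *level* $r\in[D]$ define the following.

- Let $y_r$ be the first $t$ with $\sum_G\min\{F_G(t),Q^r\}=4Q^{r+3}$, or $m$ if there is none. This sum grows by at most 1 per bin.
- Let $A_r=\{G: F_G(y_r)\ge Q^r\}$. Thus $|A_r|\le4Q^3$.
- The *leader* and the *runner-up* are the first and the second group for which $F_G(t)$ exceeds $2Q^{r+3}$ as $t$ grows, if such groups exist.

The *boundaries* are the number $Q^3$ and the values $\beta(j)$. There are at most $2+\log R$ of them, and $m$ is one. A group is *exceptional* if at least one of the following holds.

- It is the leader or the runner-up at more than $\sqrt D$ levels.
- It belongs to $A_r$ for more than $Q^3\sqrt D$ levels.
- For some boundary $\beta$, its items in $[\beta]$ have total size more than $\beta/Q^5$.

The number of exceptional groups is at most
$$2\sqrt D+4\sqrt D+RQ^5(2+\log R)\le7\sqrt D .$$
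If they earn at least $OPT/2$, then (i) holds. Assume from now on that they do not.

Form $S$ by taking each non-exceptional group independently with probability $\lambda=1/(10\sqrt D)$. Call $S$ *regular* if the following hold.

(S1) For each level $r$, $\sum_{G\in S}\min\{F_G(y_r),Q^r\}\le Q^{r+1}$.

(S2) No level has both its leader and its runner-up in $S$.

(S3) At most $20\sqrt D$ levels have their leader in $S$, and at most $Q^7$ levels have $|A_r\cap S|\ge2$.

(S4) For each boundary $\beta$, the items of $S$ in $[\beta]$ have total size at most $\beta/Q^4$.

**Claim 3.1** *For every non-exceptional $G$, $\Pr[S\text{ is regular}\mid G\in S]\ge3/4$.*

**Proof:** In (S1), $G$ contributes at most $Q^r$, and the other groups contribute at most $4\lambda Q^{r+3}\le Q^r$ in expectation. By (1), (S1) fails with probability at most $D2^{1-Q}=o(1)$.

Condition (S2) fails with probability at most $\lambda\sqrt D+\lambda^2D=0.11$.

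The first count in (S3) has expectation at most $\sqrt D+\lambda D=1.1\sqrt D$. The second has expectation at most
$$Q^3\sqrt D\cdot4Q^3\lambda+D(4Q^3\lambda)^2\le Q^6 .$$
By Markov's inequality, (S3) fails with probability at most $0.055+1/Q$.

In (S4), $G$ contributes at most $\beta/Q^5$, and the others contribute at most $\lambda R\beta$ in expectation. Each boundary therefore fails with probability at most $2\lambda RQ^4=o(1)$. ∎

**Segments** Let $S$ be regular. A bin is *free* if it holds no large item of $S$. Put $E_0=[Q^3]$. By (S4), all its bins are free.

For $r\ge1$, while bins remain, let $E_r$ be the shortest interval following $E_{r-1}$ that has at least $Q^{r+3}$ free bins and whose length is a multiple of $Q^r$. If there is no such interval, let $E_r$ consist of all remaining bins. The last index $z$ is at most $D$.

Let $e_r$ be the last bin of $E_r$. Each $E_r$ has fewer than $Q^{r+3}+Q^r$ free bins, so
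$$[e_r]\text{ contains at most }2Q^{r+3}\text{ free bins.} \tag{2}$$
A group of $S$ is *heavy* in $E_r$ if it has at least $Q^r$ large items there. No group is heavy in $E_0$.

**Claim 3.2** *If $S$ is regular, the following hold for every $r\in[z]$.*

*(a) $e_r\le y_r$. The groups heavy in $E_r$ belong to $A_r$, and there are at most $Q$ of them.*

*(b) $F_G(e_r)\le2Q^{r+3}$, unless $G$ is the leader of level $r$ and belongs to $S$. In that case $F_G(e_r)\le2Q^{r+3+\sqrt D}$.*

*(c) $|E_r|\le Q^{r+5+\sqrt D}$. If level $r$ has no leader in $S$, then $|E_r|\le Q^{r+5}$.*

*(d) At most $Q^r$ medium items of $S$ lie in bins $j$ with $\beta(j)\in E_r$. None lie in bins $j$ with $\beta(j)\in E_0$.*

**Proof:** (a) If $y_r<m$, then by (S1) the groups outside $S$ have at least $4Q^{r+3}-Q^{r+1}$ large items in $[y_r]$. Their bins are free, so (2) gives $e_r<y_r$. The remaining statements follow from the definition of $A_r$ and from (S1).

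(b) By (2), any group with $F_G(e_r)>2Q^{r+3}$ belongs to $S$. If there were two such groups, both the leader and the runner-up would be among them, contrary to (S2). So there is at most one, and it is the leader. If it had $F_G(e_r)>2Q^{r+3+\sqrt D}$, it would lead all the levels $r,\dots,r+\lfloor\sqrt D\rfloor$, which exist because $F_G(e_r)\le Q^D$. It would then be exceptional.

(c) The segment has at most $2Q^{r+3}$ free bins. By (S1), the non-heavy groups of $S$ have at most $Q^{r+1}$ large items in it. The heavy groups are bounded by (a) and (b).

(d) Allow also $r=0$, and let $\beta$ be the largest boundary in $E_r$, if there is one. By (S4), $S$ has at most $2\beta/Q^4$ non-tiny items in $[\beta]$. For $r=0$, this is less than 1. In general, at least half the bins of $[\beta]$ are free, so (2) gives $\beta\le4Q^{r+3}$. Hence $2\beta/Q^4\le Q^r$. ∎

**The template of $S$** Give distinct slots in $[QD]$ to the groups that are heavy somewhere, and slot 0 to the other groups of $S$. A segment is open if it has no heavy group. It is private if it has exactly one, whose slot is then its owner. Otherwise it is contested.

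In a contested segment $E_r$, split the large items of each heavy group, from left to right, into *chunks* of $Q^r$ items. The last chunk of a group may be incomplete. Sort all complete chunks by the position of their last item. Cut $E_r$ from the left into blocks of $Q^r$ bins, and let the $k$-th block be owned by the slot of the group of the $k$-th chunk.

The first $k$ chunks occupy $kQ^r$ distinct bins of $E_r$. So the $k$-th block ends no later than the $k$-th chunk does, and *the next chunk of the same group fits in this block*, one item per bin. The number of owned bins is at most the number of non-free bins, so Definition 3.1 is satisfied.

**Claim 3.3** *The template of a regular $S$ can be encoded in $O(\log m)$ bits.*

**Proof:** For each segment, record its type and, if it is private, its owner. For $r<z$, also record the integer $|E_r|/Q^r$ in a self-delimiting code. By Claim 3.2(c) and (S3), this takes $O(\log Q)$ bits per segment, except for at most $20\sqrt D$ segments that take $O(\sqrt D\log Q)$ bits each.

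By Claim 3.2(a) and (S3), at most $Q^7$ segments are contested. In each of them, the groups other than the leader have at most $Q\cdot2Q^3$ complete chunks in total. The sequence of block owners therefore has at most $4Q^4+1$ runs, and each run takes $O(\sqrt D\log Q)$ bits. The total is
$$O(D\log Q+Q^{11}\sqrt D\log Q)=O(\log m). \qquad ∎$$

Our family consists of all templates that have an encoding of this length. Call an item of $G\in S$ *good* if no group other than $G$ is heavy in the segment that contains the item.

**Claim 3.4** *If $S$ is regular, the LP of its template has value at least half the utility of the good items.*

**Proof:** We define a plan for each $G\in S$, using the slot given to $G$. Start from the optimal packing, with all items loose, and make two changes.

- In each contested segment where $G$ is heavy, move every chunk of $G$ except the first to the block of its preceding chunk, and fix it there.
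- In each private segment $E_r$ of $G$, let $Y$ consist of the $Q^{r+3}/2$ free bins in which $G$ earns least. If $r=z$, take $Y=\emptyset$ instead. Fix all items of $G$ in $E_r\setminus Y$.

Conditions (P1) and (P2) hold. For $r\ge1$, group $G$ has at most $\min\{F_G(y_r),Q^r\}$ loose large items in $E_r$, and it has none in $E_0$. With Claim 3.2(d), this gives (P3). With (S1), it also bounds the total charge to $E_r$ by $Q^{r+1}+Q^r$.

No item enters or leaves an open segment, and (S4) with $\beta=m$ bounds the total size. So setting $x_P=1$ for these plans is feasible.

A good item of $G$ lies in an open segment, where it counts, or in a private segment of $G$. In the latter, $Y$ holds at most half of what $G$ earns in the segment. ∎

**Proof of Lemma 3.2:** Fix a non-exceptional group $G$ and one of its items, lying in bin $j$. Condition on $G\in S$. Let $w=j-F_G(j)$, and let $f\le w$ be the number of free bins in $[j]$. Since $\mathbb E[w-f]\le\lambda w$, we have $f\ge w/2$ with probability at least $1-2\lambda$.

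Let $I$ be the set of levels $r$ with $Q^{r+2}\le w\le4Q^{r+3}$. It does not depend on $S$, and $|I|\le2$. With probability at least $1-8Q^3\lambda$, no group of $\bigcup_{r\in I}A_r$ other than $G$ is in $S$.

By Claim 3.1, with probability at least $1/2$ both events occur and $S$ is regular. We claim that the item is then good. This is clear if $j\in E_0$. If $j\in E_r$ with $r\ge1$, then
$$Q^{r+2}\le f\le w\le2f\le4Q^{r+3}.$$
So $r\in I$, and by Claim 3.2(a) no other group is heavy in $E_r$.

Summing over all items of non-exceptional groups, some regular $S$ has good items of utility at least $\lambda\, OPT/4$. By Claims 3.3 and 3.4, our family contains a template of LP value at least $\lambda\, OPT/8=OPT/(80\sqrt D)$. ∎

### 3.2 Filling phase

**Lemma 3.3** *Given a template and a solution $x$ of its LP with value $V$, we can find in randomized polynomial time a feasible packing of expected utility at least $V/(120R)$.*

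**Proof:** Let $\kappa=1/(10R)$, and pick each plan $P$ independently with probability $\kappa x_P$. *Abort*, returning the empty packing, if the picked plans charge more than $4Q^{r+1}$ items to some $E_r$, or if their total size exceeds $m/Q^3$. Discard every picked plan that shares its group, or a nonzero slot, with another picked plan.

An item that counts in a picked plan $P$ is *safe* if all of the following hold.

- We do not abort.
- $P$ is not discarded.
- If the item lies in an open segment, the other picked plans send total size at most $1/2$ to its bin.

Condition on picking $P$. By (P3), (1) and Markov's inequality, we abort with probability at most $D2^{-Q}+2/Q=o(1)$. The second condition fails with probability at most $2\kappa\le1/5$, and the third with probability at most $2\kappa R=1/5$. So the expected utility of the safe items is at least $\kappa V/2$.

If we do not abort, the following three steps pack the groups of all remaining plans.

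**1. Packing the valuable items** Put every fixed item in its bin. These bins are distinct, by (P1), (P2) and the discarding rule.

In each bin of an open segment, take the better of two options. The first is the most valuable single item sent there. The second is the set of all tiny items sent there, provided their total size is at most 1. These tiny items belong to distinct groups.

Consider such a bin. If it has a safe non-tiny item, then all its non-tiny items come from one plan, so there are at most two of them. If it has a safe tiny item, then the second option is available. Thus this step earns at least a third of the utility of the safe items.

**2. Repacking medium and large items** For each $r\in[z]$, the segment $E_{r-1}$ has at least $Q^{r+2}/2$ bins without a fixed item, by Definition 3.1 and (P1). Empty the $4Q^{r+1}$ least valuable of these bins. Over all $r$, this loses at most a fraction $8/Q\le1/2$ of the utility.

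Every non-tiny item that is now unpacked is loose, and so is charged to some $E_r$ with $r\ge1$. Put it alone in an emptied bin of $E_{r-1}$, where it fits. There are enough such bins, since we did not abort.

**3. Repacking tiny items** At most $2m/Q^3<(1-\alpha)m$ bins ever have load above $1/2$. The other items of a group occupy fewer than $\alpha m$ bins. Hence each remaining tiny item can be added to a bin that has load at most $1/2$ and no item of its group.

The expected utility is at least $\frac13\cdot\frac12\cdot\kappa V/2=V/(120R)$. ∎

The algorithm applies Lemma 3.3 to the template of largest LP value. It also finds the best packing of a single group, by weighted bipartite matching, and returns the better solution. Lemmas 3.1–3.3 give the first part of the next theorem, and Theorem 2.1(i) with $B=1$ gives the second.

**Theorem 3.4** *Fix $R>1$ and $0<\alpha<1$. AGAP with capacity ratio at most $R$ and $k_{\max}\le\alpha m$ has a randomized polynomial-time $O(\sqrt{\log m/\log\log m})$-approximation algorithm. Under Gap-ETH, it has no polynomial-time $o(\sqrt{\log m/\log\log m})$-approximation algorithm.*

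## 4 Approximation Scheme for Exclusive Group Packing

In this section we show that the instances of Section 2 are easy to approximate in quasi-polynomial time. Consequently, NP-hardness of approximating them within some constant factor above 1 would place NP in randomized quasi-polynomial time.

**Theorem 4.1** *Let $0<\varepsilon<1/6$ and $L=\log(2m)$. For an exclusive group packing instance $I$ with arbitrary capacities, a randomized algorithm finds a solution of expected profit at least $(1-6\varepsilon)OPT$ in time $|I|^{O(\varepsilon^{-3}L\log(L/\varepsilon))}$.*

**Proof:** Discard the groups that cannot be packed alone. Let $N_G(t)$ be the number of items of $G$ that fit in no bin after $t$. By Hall's theorem, a set $T$ of groups can be packed if and only if $\sum_{G\in T}N_G(t)\le t$ for all $t\in[m]$.

Let $O$ be an optimal set of groups, and let $K=\lceil C\varepsilon^{-3}\log(L/\varepsilon)\rceil$ for a large constant $C$. For each integer $0\le r\le\log m$, let $A_r$ consist of the first $K$ groups of $O$ for which $N_G(t)$ reaches $2^r$ as $t$ grows. Break ties arbitrarily, and take all such groups if there are fewer than $K$. Put $A=\bigcup_rA_r$.

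Delete each group of $A$ independently with probability $\varepsilon$. By the Markov and Chernoff bounds, some outcome deletes profit at most $2\varepsilon\, OPT$, and deletes at least $\varepsilon K/2$ groups from each $A_r$ of size $K$. Let $H$ be the remaining part of $A$. Since $|H|\le KL$, the algorithm can guess $H$.

Define the non-decreasing function
$$\rho(t)=\min_{t'\ge t}\Big(t'-\sum_{G\in H}N_G(t')\Big).$$
A set $T$ disjoint from $H$ can be added to $H$ if and only if its *load* $\sum_{G\in T}N_G(t)$ is at most $\rho(t)$ for all $t$. Call a group *light* if $N_G(t)\le4\rho(t)/(\varepsilon K)$ for all $t$.

Every $G\in O\setminus A$ is light. Indeed, if $2^r\le N_G(t)<2^{r+1}$, then $A_r$ has $K$ groups, all of which have reached $2^r$ by position $t$. Its deleted groups can be added to $H$, so $\rho(t)\ge\varepsilon K2^r/2$.

Maximize the profit of a vector $x$ with entries in $[0,1]$, indexed by the light groups outside $H$, subject to $\sum_Gx_GN_G(t)\le\rho(t)$ for all $t$. The optimum is at least the profit of $O\setminus A$. Pick each group independently with probability $(1-3\varepsilon)x_G$. Add the picked groups to $H$ if the result is feasible, and otherwise return $H$.

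Positions with $\rho(t)=0$ carry no load. Split the other positions into $O(L/\varepsilon)$ intervals according to $\lfloor\log_{1+\varepsilon}\rho(t)\rfloor$. For feasibility, it suffices that the load is at most $(1-\varepsilon)\rho(t)$ at the last position $t$ of each interval.

Condition on picking a given group. At such a position, its own load is at most $\varepsilon\rho(t)$. By lightness and the Chernoff bound, the load of the other groups exceeds $(1-2\varepsilon)\rho(t)$ with probability $\exp(-\Omega(\varepsilon^3K))$. So the result is feasible with conditional probability at least $1-\varepsilon$.

The expected profit is therefore at least the profit of $H$ plus $1-4\varepsilon$ times the profit of $O\setminus A$. This is at least $(1-6\varepsilon)OPT$. ∎
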